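# Quasi-Optimization Problems: Global Convergence, Flat Sets of the Cost and Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many constrained minimizations are needed to solve a convex quasi-optimization problem (QOP) on a Banach space. First, we show that repeated minimization can fail under the existence hypotheses of Zeng, Nie and Vetro, and that a version of the McLennan–Tourky iteration has only solutions as weak cluster points under those hypotheses. Next, we fix a coercive convex cost that is Lipschitz on bounded sets. We consider constraint maps that are Hausdorff–Lipschitz with respect to a compact seminorm and whose optimal values stay in a compact interval above the unconstrained infimum. The logarithm of the randomized oracle complexity is then given by the metric entropy of the convex sets on which the cost is almost constant, up to constant rescalings and additive and multiplicative terms of order $\log(1/\varepsilon)$. For the $p$-Dirichlet energy on a $d$-dimensional cube with $L^p$ coupling, it has exact order $\varepsilon^{-d(1-1/\max\{p,2\})}$. If the solution map is also Lipschitz with respect to the seminorm, the complexity is polynomial in $1/\varepsilon$. Its exponent is a local entropy, up to absolute constants, once that entropy exceeds an absolute threshold. The same iteration attains all the upper bounds without knowing any Lipschitz constant.

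**Keywords** Quasi-optimization problem · Iterative algorithm · Oracle complexity · Metric entropy · Well-posedness

**Mathematics Subject Classification** 49J53 · 47H10 · 65Y20 · 90C60

## 1 Introduction

Implicit obstacle problems, games with shared resources and models with feedback all lead to constraints that depend on the unknown. Solutions usually exist by a compactness argument, which does not say how to find them. The available algorithms rely on further structure. Noor-Oettli [14] and Nesterov-Scrimali [13] obtained convergent iterations when the projection onto the constraint set depends on the state with a small Lipschitz constant. Facchinei-Kanzow-Sagratella [7] treated several finite dimensional classes through their Karush-Kuhn-Tucker systems. Kanzow-Steck [9] developed an augmented Lagrangian method in Banach spaces whose subproblems are variational inequalities.

On the side of complexity, Hirsch-Papadimitriou-Vavasis [8], Chen-Deng [4] and Rubinstein [15] proved exponential query bounds for fixed points in finite dimensions, and Attias et al. [2] analyzed recursive covering under random perturbations. Kapron-Samieefar [10] proved PPAD-completeness for quasi-variational inequalities, and Vlatakis-Gkaragkounis and Xiong [16] proved CLS-completeness for set-valued contractions. These complexity results are finite dimensional and do not describe the effect of a given cost functional.

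Let $\mathcal D$ be a nonempty closed convex subset of a real Banach space $(\mathcal W,\|\cdot\|)$. Let $\mathcal J$ be a convex cost, and let $\mathcal C:\mathcal D\rightrightarrows\mathcal D$ have nonempty closed convex values.

**Problem 1.1** Find $x\in\mathcal C(x)$ such that $\mathcal J(x)\le \mathcal J(z)$ for all $z\in\mathcal C(x)$.

We call the minimization of $\mathcal J$ over $\mathcal C(x)$, for a given $x$, the *frozen problem*. Zeng-Nie-Vetro [17] proved that Problem 1.1 is solvable in reflexive spaces under weak continuity hypotheses on $\mathcal C$, and characterized its well-posedness. They also proposed solving it by a sequence of frozen problems, with no further hypothesis. Their two convergence theorems do not hold as stated (Example 3.1). Two questions therefore remain. Do frozen problems suffice under the existence hypotheses alone? How many of them are needed for a given cost?

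Theorem 3.1 answers the first question affirmatively. For the second, fix a coercive convex cost that is Lipschitz on bounded sets, and a compact seminorm $|\cdot|$. The model case is the $L^p$ norm on $W^{1,p}_0$. Let $\mathcal P(M)$ consist of the constraint maps that are $M$-Lipschitz from $|\cdot|$ to the Hausdorff distance and whose frozen optimal values lie in a fixed interval $[v_-,v_+]$ above $\inf\mathcal J$. Let $H_{\mathcal J}(\eta,\delta)$ be the largest $\delta$-entropy of a convex subset of $\{v_-\le\mathcal J\le v_+\}$ on which $\mathcal J$ varies by at most $\eta$. Write $N(\varepsilon;\mathcal P(M))$ for the number of evaluations of $\mathcal C$ that the best randomized algorithm needs to reach accuracy $\varepsilon$. We prove, for every $M>0$, that

$$
cH_{\mathcal J}(\varepsilon,C\varepsilon)-C\log\tfrac2\varepsilon\ \le\ \log N(\varepsilon;\mathcal P(M))\ \le\ C\log\tfrac2\varepsilon+\sum_{j\ge0}H_{\mathcal J}(C2^j\varepsilon,c2^j\varepsilon). \tag{1}
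$$

The sum is at most $C\log(2/\varepsilon)$ times its first term, and it is comparable to that term for entropies of power type. Thus the relevant entropy is that of the flat sets of the cost, which can be much smaller than the entropy of the search region. For the Dirichlet energy in dimension $d$, exhaustive search takes $\exp(\Theta(\varepsilon^{-d}))$ steps, whereas the true complexity is $\exp(\Theta(\varepsilon^{-d/2}))$.

Now let $\mathcal L(M)\subset\mathcal P(M)$ be the subclass in which the frozen solution is also $M$-Lipschitz from $|\cdot|$ to $\|\cdot\|$. Here the complexity is polynomial. With the local entropy $E$ defined in (4) and an absolute constant $\Lambda$,

$$
\varepsilon^{-E(M/\Lambda)/384+o(1)}\ \le\ N(\varepsilon;\mathcal L(M))\ \le\ \varepsilon^{-E(5M)-o(1)}, \tag{2}
$$

where the lower bound requires $E(M/\Lambda)$ to exceed an absolute constant. Neither (1) nor (2) assumes smoothness, reflexivity or an approximation property. To our knowledge, both estimates are new.

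The iteration we use is due to McLennan-Tourky [11], who introduced it with an inner product distance to prove Kakutani's theorem. Our contributions to it are the passage to the weak topology and the complexity analysis. The repeated covering in that analysis is familiar from the theory of exponential attractors [5]. For the lower bounds we hide a path, as in [8], inside a surface that is folded at many scales. The folding uses the Lovász local lemma, in the spirit of Naor-Neiman [12].

Section 2 collects notation and standard tools. Section 3 treats, in turn, global convergence, upper bounds, lower bounds and consequences for particular costs.

## 2 Preliminaries

Logarithms are to base $2$, and $\mathbb B$ is the closed unit ball of $\mathcal W$. The point-to-set distance $\operatorname{dist}$ and the Hausdorff distance $\mathcal H$ refer to $\|\cdot\|$. We write $v(x)=\inf_{\mathcal C(x)}\mathcal J$, and $S(x)$ for the set of minimizers. As in [17], the set of $\varepsilon$-solutions is

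$$
\mathcal M(\varepsilon)=\{x\in\mathcal D:\ \operatorname{dist}(x,\mathcal C(x))\le\varepsilon,\ \ \mathcal J(x)\le v(x)+\varepsilon\}.
$$

**Definition 2.1** The map $\mathcal C$ is *$(w,w)$-closed* if $x_n\rightharpoonup x$, $y_n\rightharpoonup y$ and $y_n\in\mathcal C(x_n)$ imply $y\in\mathcal C(x)$. It is *$(w,s)$-lower semicontinuous* if, whenever $x_n\rightharpoonup x$, every point of $\mathcal C(x)$ is a norm limit of points $y_n\in\mathcal C(x_n)$.

**Definition 2.2** A seminorm $|\cdot|$ is *compact* if $|\cdot|\le\|\cdot\|$ and $\mathbb B$ is totally bounded for $|\cdot|$. A set is *$\delta$-separated* if $|x-y|\ge\delta$ for any two distinct points of it. We denote by $H(F,\delta)$ the logarithm of the largest cardinality of a $\delta$-separated subset of $F$.

Unless another norm is named, diameters refer to $|\cdot|$. Open balls of radius $R/4$ around a maximal $R/4$-separated subset give the following fact.

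**Lemma 2.1** *A set $X$ can be partitioned into at most $2^{H(X,R/4)}$ sets of diameter at most $R/2$.*

We also use two classical results. The first is a form of the Hahn–Banach theorem. The second is the Lovász local lemma [1].

**Lemma 2.2** *If $\mathcal J:\mathcal W\to\mathbb R$ is convex and continuous, and $\mathcal J\ge m$ on a nonempty convex set $F$, then some continuous affine function $\ell\le\mathcal J$ satisfies $\ell\ge m$ on $F$.*

**Lemma 2.3** *Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $3p(D+1)\le1$, then with positive probability none of them occurs.*

## 3 Main Results

### 3.1 A Globally Convergent Iterative Algorithm

Theorems 3.5 and 3.6 of [17] assert that a subsequence of the iterates $x_{n+1}\in S(x_n)$, or of their Tikhonov regularizations, converges weakly to a solution. The proofs use that $x_{n_k}$ and $x_{n_k-1}$ have the same limit, which can fail.

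**Example 3.1** Let $\mathcal D=[-1,1]\times[0,1]$ and $\mathcal J(s,t)=|t|+(|s|-1)_+$. Let $\mathcal C(s,t)$ be the segment from $(-s,0)$ to $(0,1)$. All hypotheses of [17, Theorem 3.3] hold. Since $S(s,t)=\{(-s,0)\}$, the only solution is $(0,0)$, but the iterates starting at $(1,0)$ alternate between $(\pm1,0)$. Adding $\varepsilon_n(s^2+t^2)$ to the cost, with $0<\varepsilon_n\le1/4$, leaves these iterates unchanged.

The following scheme uses the same subproblem and keeps its past results.

**Algorithm 3.1** (after [11]) Choose $x_1\in\mathcal D$. At step $n\ge1$, take any $y_n\in S(x_n)$. Then choose a probability vector $\lambda\in\mathbb R^n$ such that $x_{n+1}=\sum_{i\le n}\lambda_iy_i$ satisfies

$$
\lambda_i>0\ \Longrightarrow\ |x_{n+1}-x_i|=\delta_{n+1}:=\min_{j\le n}|x_{n+1}-x_j|. \tag{3}
$$

Denote the support of $\lambda$ by $I_{n+1}$.

Such a vector exists. Indeed, assign to each $\lambda$ the face of the simplex spanned by the indices that attain the minimum in (3). This map has a closed graph, so Kakutani's theorem applies. If $|\cdot|$ comes from a semi-inner product, $\lambda$ is a symmetric equilibrium of the finite game with payoffs $-|x_i-y_j|^2$.

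To cover nonseparable spaces, we let the seminorm be built during the run. Fix vectors $q^n\in\mathbb Q^{n+1}$ among which every finitely supported rational sequence occurs, up to trailing zeros. At step $n$, choose a unit functional $\xi_n$ that attains the norm of $q_0^nx_1+\sum_{i=1}^nq_i^ny_i$. In (3) use

$$
|x|_n=\Big(\sum_{k\le n}4^{-k}\langle\xi_k,x\rangle^2\Big)^{1/2}.
$$

**Theorem 3.1** *Let $\mathcal W$ be reflexive, let $\mathcal J:\mathcal D\to\mathbb R$ be convex and continuous, and let $\mathcal C$ be $(w,w)$-closed and $(w,s)$-lower semicontinuous. Assume either that $\mathcal D$ is bounded, or that $\mathcal J$ is coercive and $\bigcap_x\mathcal C(x)\neq\emptyset$. Then Algorithm 3.1 with the seminorms $|\cdot|_n$ generates a bounded sequence, and every weak cluster point solves Problem 1.1. If the solution is unique, the whole sequence converges weakly to it.*

*Proof* The direct method gives $S(x)\ne\emptyset$. The set $S(\mathcal D)$ is bounded, since in the coercive case it lies in a sublevel set of $\mathcal J$. Hence $(x_n)$ and $(y_n)$ are bounded.

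Let $|\cdot|=\lim_n|\cdot|_n$, so that $0\le|x|-|x|_n\le2^{-n}\|x\|$. The functionals $\xi_k$ norm the closed linear span $Y$ of $x_1,y_1,y_2,\dots$. Therefore $|\cdot|$ metrizes the weak topology on bounded subsets of $Y$, and these subsets are totally bounded for $|\cdot|$. It follows that $\min_{j<n}|x_n-x_j|\to0$. By (3),

$$
\max_{i\in I_n}|x_n-x_i|\to0 .
$$

Suppose $x_{n_k}\rightharpoonup x$. Then $x_{i_k}\rightharpoonup x$ for every choice of $i_k\in I_{n_k}$.

Given $\xi\in\mathcal W^*$, choose $i_k$ with $\langle\xi,y_{i_k}\rangle\ge\langle\xi,x_{n_k}\rangle$. A weak cluster point $y$ of $(y_{i_k})$ belongs to $\mathcal C(x)$ and satisfies $\langle\xi,y\rangle\ge\langle\xi,x\rangle$. Thus no functional strictly separates $x$ from $\mathcal C(x)$, and $x\in\mathcal C(x)$.

Next, use convexity to choose $i_k$ with $\mathcal J(y_{i_k})\ge\mathcal J(x_{n_k})$. For $z\in\mathcal C(x)$, take $z_k\in\mathcal C(x_{i_k})$ with $z_k\to z$. Then

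$$
\mathcal J(x)\le\liminf_k\mathcal J(x_{n_k})\le\lim_k\mathcal J(z_k)=\mathcal J(z).
$$

So $x$ is a solution. The last assertion follows from weak compactness. □

### 3.2 Upper Complexity Bounds

From now on we make the following standing assumption.

**(A)** $\mathcal D=\mathcal W\ne\{0\}$ is a Banach space with a compact seminorm $|\cdot|$. The cost $\mathcal J:\mathcal W\to\mathbb R$ is convex, coercive and Lipschitz on bounded sets. Two levels with $\inf\mathcal J<v_-<v_+$ are fixed.

Put $\mathcal K=\{\mathcal J\le v_+\}$, and let $L\ge1$ be a Lipschitz constant of $\mathcal J$ on $\mathcal K+2\mathbb B$.

**Definition 3.1** For $M>0$, the class $\mathcal P(M)$ consists of the maps $\mathcal C$ with nonempty closed convex values such that, for all $x,y$,

$$
\mathcal H(\mathcal C(x),\mathcal C(y))\le M|x-y|,\qquad S(x)\neq\emptyset,\qquad v_-\le v(x)\le v_+ .
$$

The subclass $\mathcal L(M)$ consists of those for which $S$ is single-valued and $\|S(x)-S(y)\|\le M|x-y|$.

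Maps in $\mathcal P(M)$ have both continuity properties of Definition 2.1, since weakly convergent sequences converge in $|\cdot|$. The bound $v\ge v_-$ says that the constraints remain active.

Moving sets give examples in $\mathcal L(M)$. In a Hilbert space, let $\mathcal J=\frac12\|\cdot-z\|^2$ and $\mathcal C(x)=Z+\Phi(x)$, with $\|\Phi(x)-\Phi(y)\|\le M|x-y|$. Then $S=\Phi+P_Z(z-\Phi)$. Since $I-P_Z$ is nonexpansive, $\mathcal C\in\mathcal L(M)$ whenever $v$ takes values in $[v_-,v_+]$.

**Definition 3.2** A *query* at $x$ returns the whole set $\mathcal C(x)$. For a class $\mathcal Q$, let $N(\varepsilon;\mathcal Q)$ be the least $T\ge1$ such that some randomized algorithm with at most $T$ queries returns a point of $\mathcal M(\varepsilon)$ with probability at least $1/2$, for every $\mathcal C\in\mathcal Q$. The data in (A) are known to the algorithm, and other computations are not counted.

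**Definition 3.3** A nonempty convex set $F\subset\{v_-\le\mathcal J\le v_+\}$ is *$\eta$-flat* if $\sup_F\mathcal J-\inf_F\mathcal J\le\eta$. We set

$$
H_{\mathcal J}(\eta,\delta)=\sup\{H(F,\delta):F\text{ is }\eta\text{-flat}\},
$$

$$
E(t)=\log\max\big\{\#A:\ A\subset\mathcal W,\ \tfrac14\le|a-a'|\le1\text{ and }\|a-a'\|\le t\text{ for distinct }a,a'\in A\big\}. \tag{4}
$$

Both quantities are finite. Contracting the convex hull of a finite separated set towards a minimizer of $\mathcal J$ on that hull gives

$$
H_{\mathcal J}(\lambda\eta,\lambda\delta)\ge H_{\mathcal J}(\eta,\delta)\qquad(0<\lambda\le1). \tag{5}
$$

Unless they are called absolute, the constants $c,C>0$ may depend on $M$ and on the data in (A). They never depend on $\varepsilon$ or $\mathcal C$.

Fix $z_0$ with $\mathcal J(z_0)<v_-$, and put $v_0=(\mathcal J(z_0)+v_-)/2$.

**Lemma 3.1** *There is $\gamma>0$ with the following property. Let $F\subset\mathcal K$ be nonempty and convex, with $m:=\inf_F\mathcal J\ge v_0$. Then there are an affine function $\ell\le\mathcal J$ with linear part $\xi\in\mathcal W^*$, and a unit vector $e$, such that $\ell\ge m$ on $F$ and $\langle\xi,e\rangle\ge\|\xi\|/2\ge\gamma$.*

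*Proof* Take $\ell$ from Lemma 2.2. For $z\in F$ we have $\langle\xi,z-z_0\rangle\ge v_0-\mathcal J(z_0)>0$. Since $\mathcal K$ is norm bounded, this bounds $\|\xi\|$ from below independently of $F$. □

The next lemma explains the role of flat sets. Write $F_r(x)=\operatorname{conv}\bigcup\{S(x'):|x'-x|\le r\}$.

**Lemma 3.2** *Let $\mathcal C\in\mathcal P(M)$.*

*(i) If $r\le1/M$ and $z\in F_r(x)$, then $\operatorname{dist}(z,\mathcal C(x))\le Mr$ and $|\mathcal J(z)-v(x)|\le LMr$.*

*(ii) There are constants $r_0,C_1>0$ such that, for $0<R\le r_0$, some translate of $F_{3R}(x)$ is $C_1R$-flat.*

*Proof* (i) Let $|x'-x|\le r$. Each point of $S(x')$ lies in $\mathcal K$ and within distance $Mr$ of $\mathcal C(x)$. Hence $v(x)\le v(x')+LMr$, and the same holds with $x$ and $x'$ exchanged. By convexity, $z\in\mathcal K$, $\operatorname{dist}(z,\mathcal C(x))\le Mr$ and $\mathcal J(z)\le v(x)+LMr$. The first two facts also give $v(x)\le\mathcal J(z)+LMr$.

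(ii) Put $F=F_{3R}(x)$, $\eta=6LMR$ and $m=\inf_F\mathcal J$. For small $R$, part (i) shows that $\mathcal J$ varies by at most $\eta$ on $F$, and that $m\ge v_--\eta\ge v_0$. If $m\ge v_-$, then $F$ is $\eta$-flat. Otherwise take $e$ from Lemma 3.1. On $F+(\eta/\gamma)e$ we have

$$
v_-\le m+\eta\le\mathcal J\le m+\eta+L\eta/\gamma\le v_+,
$$

provided $R$ is small. □

**Theorem 3.2** *Assume (A), and let $\mathcal C\in\mathcal P(M)$ and $0<\varepsilon\le1$. Run Algorithm 3.1 with the seminorm $|\cdot|$ and $x_1\in\mathcal K$. Let $T$ be the number of indices $n\ge2$ with $\delta_n>\varepsilon/(LM)$. For all other $n\ge2$, we have $x_n\in\mathcal M(\varepsilon)$. Moreover:*

*(i) $\displaystyle\log(T+1)\le C\log\tfrac2\varepsilon+\sum_{j\ge0}H_{\mathcal J}(C2^j\varepsilon,c2^j\varepsilon)\le C'\log\tfrac2\varepsilon\,\big(1+H_{\mathcal J}(C\varepsilon,c\varepsilon)\big)$.*

*(ii) If $\mathcal C\in\mathcal L(M)$, then $T+1\le C\log(2/\varepsilon)\,\varepsilon^{-E(5M)}$.*

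*In particular, the upper bounds in (1) and (2) hold.*

*Proof* By (3), $x_n\in F_{\delta_n}(x_n)$. So the first assertion follows from Lemma 3.2(i). An index with $\delta_n\le\varepsilon/(LM)$ is reached after at most $T+1$ queries.

Put $\delta=\varepsilon/(LM)$. For $r=2^i\delta$ with $i\ge0$, let

$$
X_r=\{x_n:\ r<\delta_n\le2r\}.
$$

The iterates listed in $X_r$ lie in $\mathcal K$ and have mutual distances greater than $r$. Only $O(\log(2/\varepsilon))$ of these sets are nonempty, and $T=\sum_r\#X_r$.

(i) Partition $\mathcal K$ into $P$ sets of diameter at most $r_0/2$. If $r>r_0$, then $\#X_r\le P$. Otherwise, consider a subset $X\subset X_r$ of diameter at most $R$, where $r\le R\le r_0$, and fix $x\in X$.

If $x_n\in X$ and $i\in I_n$, then $|x_i-x|\le2r+R\le3R$. Hence $X\subset F_{3R}(x)$. By Lemmas 3.2(ii) and 2.1, $X$ splits into at most $2^{H_{\mathcal J}(C_1R,R/4)}$ sets of diameter at most $R/2$.

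Apply this repeatedly, from the value $R=2^jr\in(r_0/2,r_0]$ down to $R=2r$. The final sets have diameter at most $r$, so they are singletons. Thus

$$
\log\#X_r\le\log P+\sum_{j\ge1}H_{\mathcal J}(C_12^j\delta,\,2^j\delta/4).
$$

Summing the cardinalities over $r$ gives the first inequality. The second follows from (5), since only $O(\log(2/\varepsilon))$ terms are nonzero.

(ii) Let $X\subset X_r$ have diameter at most $R$, where $R\ge r$. For $x_n,x_{n'}\in X$,

$$
\|x_n-x_{n'}\|\le\max_{i\in I_n,\ i'\in I_{n'}}\|y_i-y_{i'}\|\le M(R+4r)\le5MR .
$$

Scaling by $1/R$ in (4) gives $H(X,R/4)\le E(5M)$. Repeated use of Lemma 2.1 yields $\#X_r\le(C/r)^{E(5M)}$, and summation over $r$ finishes the proof. □

### 3.3 Lower Complexity Bounds

We begin with a planar problem. Write $[s]_a^b=\min\{b,\max\{a,s\}\}$.

**Lemma 3.3** *Let $b\ge1$ be an integer and let $n\ge b^2+3$. There are maps $\Theta_\omega:[0,n]^2\to[0,n]^2$, indexed by $\omega\in\{1,\dots,b\}^b$, with the following properties.*

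*(i) In the maximum norm, $\Theta_\omega$ is $5$-Lipschitz and moves no point by more than $1$.*

*(ii) $\Theta_\omega$ is constant on $X_\omega=\{w:\|\Theta_\omega(w)-w\|_\infty<1/2\}$.*

*(iii) For uniformly random $\omega$, a deterministic algorithm that evaluates $\Theta_\omega$ at $T$ points hits $X_\omega$ with probability at most $12T/b$.*

*Proof* Put $s_i=2+ib$ for $0\le i\le b$. Let $\psi$ vanish on $[0,s_0]$, satisfy $\psi(s_i)=\omega_i$ for $i\geq 1$, be affine on each $[s_{i-1},s_i]$, and be constant after $s_b$. This function is $1$-Lipschitz. For $w=(s,u)$ define

$$
\zeta=u-\psi(s),\qquad \rho=\max\{|\zeta|,s-s_b\},\qquad \theta=\big[\max\{3-\rho,2-s\}\big]_0^1,
$$

$$
\Theta_\omega(w)=\Big(\big(s+\max\{1-\rho,-1\}\big)_+,\ \ u-\theta\,[\zeta]_{-1}^1\Big).
$$

The first coordinate is at most $\max\{s,s_b+1\}$, and the second lies between $u$ and $\psi(s)$. So the square is mapped into itself. Since $\zeta$, $\rho$ and $\theta$ are $2$-Lipschitz, (i) follows.

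Let $w\in X_\omega$. The first coordinate shows that either $|1-\rho|<1/2$, or $s<1/2$ and $\rho>1$. In both cases $\theta=1$ and $\rho>1/2$. The second coordinate then gives $|\zeta|<1/2$. Hence $\rho=s-s_b$ and $s>s_b$, so the first case holds and $\Theta_\omega(w)=(s_b+1,\omega_b)$. This proves (ii).

For (iii), we may assume $T<b$. Consider a fictitious run in which the $j$th query $(s,u)$ is answered correctly if $s\le s_j$, and by $(s-1,u)$ otherwise. In this run the $j$th query depends only on $\omega_1,\dots,\omega_{j-1}$.

If $s>s_j$, then $\psi(s)$ is a convex combination of at most two of $\omega_j,\dots,\omega_b$, and one of them has weight at least $1/2$. So $|\zeta|<3$ has conditional probability at most $12/b$. If $s>s_j$ and $|\zeta|\ge3$, the fictitious answer is correct.

Outside an event of probability at most $12T/b$, the fictitious and true runs therefore coincide, and every query has $s\le s_b$ or $|\zeta|\ge3$. No such point belongs to $X_\omega$. □

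The next proposition places this problem in an arbitrary space, so that the packing numbers of different scales multiply. Fix $q=2^{-12}$ and $\kappa=2^{-14}$.

**Proposition 3.1** *There are absolute constants $\Lambda,N_0$ with the following property. Let $k\ge1$, $t>0$, $r_1>0$ and $r_j=r_1q^{j-1}$. Let $A_1,\dots,A_k\subset\mathcal W$ be finite sets with $\#A_j\ge N_0$ and*

$$
r_j/4\le|a-a'|\le r_j,\qquad\|a-a'\|\le tr_j\qquad\text{for distinct }a,a'\in A_j .
$$

*Put $Z=\sum_j\operatorname{conv}A_j$. Then there is a finite family of maps $f:\mathcal W\to Z$ such that:*

*(i) $|f(x)-f(y)|\le\Lambda|x-y|$ and $\|f(x)-f(y)\|\le\Lambda t|x-y|$.*

*(ii) $f$ is constant on $X_f=\{x:|x-f(x)|\le\kappa r_k\}$.*

*(iii) A randomized algorithm that finds a point of $X_f$ with probability at least $1/2$, for every $f$ in the family, needs at least $\kappa\prod_j(\#A_j)^{1/32}$ evaluations of $f$.*

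*Proof* The statement is invariant under translations, so assume $0\in A_j$. Put $m_j=\lfloor(\#A_j)^{1/8}\rfloor$, $n_0=1$ and $n_j=m_1\cdots m_j$. For large $N_0$ we have $m_j\ge\max\{2/q,(\#A_j)^{1/16}\}$. Let $Q=[0,1]^2$.

**Step 1: a folded surface.** Let $G_j:Q\to\operatorname{conv}A_j$ be bilinear on each cell of the grid of mesh $1/n_j$. Its vertex values lie in $A_j$, with $G_j(0)=0$; the other values are chosen below. Put $\Gamma_0=0$, $\Gamma_j=G_1+\dots+G_j$ and $\Gamma=\Gamma_k$. Since $n_{j+1}r_{j+1}\ge2n_jr_j$, for $j\ge1$ we have

$$
|G_j|\le r_j,\qquad|\Gamma_j(w)-\Gamma_j(w')|\le4n_jr_j\|w-w'\|_\infty,\qquad|\Gamma-\Gamma_j|\le2qr_j. \tag{6}
$$

The same estimates hold for $\|\cdot\|$ with an extra factor $t$.

We choose $G_1,G_2,\dots$ successively so that

$$
\big|\Gamma_j(w)-\lambda\Gamma_j(w')-(1-\lambda)\Gamma_{j-1}(w'')\big|\ge r_j/64 \tag{7}
$$

whenever $\lambda\in[0,1]$ and

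$$
\|w\|_\infty\ge\frac3{n_j},\qquad\frac3{n_j}\le\|w-w'\|_\infty\le\frac9{n_{j-1}},\qquad\|w-w''\|_\infty\le\frac9{n_{j-1}}. \tag{8}
$$

Under (8), estimate (6) gives $|\Gamma_j(w')-\Gamma_{j-1}(w'')|\le73r_j/q$. Put $P=2^{10}$. Round $\lambda$ to a multiple of $q/(73P)$, and then round $w,w',w''$ to the grid of mesh $1/(Pn_j)$. The left side of (7) changes by at most $5r_j/P<r_j/128$. The rounded points satisfy

$$
\|w\|_\infty>\frac2{n_j},\qquad\frac2{n_j}<\|w-w'\|_\infty\le\frac{10}{n_{j-1}},\qquad\|w-w''\|_\infty\le\frac{10}{n_{j-1}} .
$$

Choose the free vertex values of $G_j$ independently and uniformly in $A_j$. For each rounded quadruple, call it a bad event if the left side of (7) is less than $r_j/32$.

Some vertex of the cell containing $w$ has interpolation weight at least $1/4$. It is neither the origin nor a vertex of the cell containing $w'$. Once the other values are fixed, at most one value at this vertex is bad, because $A_j$ is $r_j/4$-separated. So each bad event has probability at most $1/\#A_j$.

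Each event depends on at most eight vertices. A given vertex occurs in at most $C_0m_j^4$ events, with $C_0$ absolute. Indeed, there are boundedly many choices for $\lambda$ and for the point next to that vertex, and $O(m_j^2)$ choices for each of the other two points. Since $m_j^4\le(\#A_j)^{1/2}$, Lemma 2.3 applies when $N_0$ is large. This proves (7).

Next we show, by induction on $j$, that $\|w-w'\|_\infty\ge3/n_j$ implies $|\Gamma_j(w)-\Gamma_j(w')|\ge r_j/64$. Suppose $\|w-w'\|_\infty\le9/n_{j-1}$, as is always the case for $j=1$. One of the two points has norm at least $3/n_j$, so (7) applies with $\lambda=1$. Otherwise, the induction hypothesis gives the lower bound $r_{j-1}/64-r_j\ge r_j/64$. Together with (6), this yields

$$
\|w-w'\|_\infty\ge3/n_j\ \Longrightarrow\ |\Gamma(w)-\Gamma(w')|\ge r_j/128. \tag{9}
$$

**Step 2: coordinates near the surface.** Put

$$
\Delta(x)=\min_{w\in Q}|x-\Gamma(w)|,\qquad h_j=2^{-10}r_j,\qquad U_j=\{\Delta<h_j\}.
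$$

For $x\in U_j$ and $l=1,2$, define

$$
p_j^l(x)=\min\Big\{u^l+\frac{3|x-\Gamma(u)|}{n_jh_j}:\ u\in Q,\ |x-\Gamma(u)|\le3h_j\Big\},\qquad\pi_j^l(x)=\min\{1,p_j^l(x)\}.
$$

Since $6h_j<r_j/128$, (9) shows that any two admissible points $u$ are less than $3/n_j$ apart. Therefore $\pi_j:U_j\to Q$ satisfies

$$
|x-\Gamma(w)|\le h_j\ \Longrightarrow\ \|\pi_j(x)-w\|_\infty\le3/n_j. \tag{10}
$$

Comparison with such a $w$ shows that a minimizer $u$ in the definition of $p_j^l(x)$ has $|x-\Gamma(u)|\le2h_j$. It is thus admissible for every $y\in U_j$ with $|x-y|\le h_j$. Hence $\pi_j$ is locally Lipschitz for $|\cdot|$, with constant $3/(n_jh_j)$.

**Step 3: the maps.** Apply Lemma 3.3 with $n=n_k/8$ and $b=\lfloor\sqrt{n-3}\rfloor$. For large $N_0$, we have $b\ge\sqrt{n_k}/4\ge48$. Rescale $\Theta_\omega$ to a self-map $\Theta$ of $Q$. It moves points by at most $8/n_k$, and it is constant on the set of points that it moves by less than $4/n_k$.

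Define a drift towards the origin and cutoff functions by

$$
D_j(w)=\big((w^1-6/n_j)_+,\,(w^2-6/n_j)_+\big),\qquad\chi_j=[2-4\Delta/h_j]_0^1,\qquad\chi_*=[2-16\Delta/h_k]_0^1 .
$$

Put $g_0=0$. On $U_j$, put $g_j=\Gamma_j\circ D_j\circ\pi_j$ for $1\le j<k$. On $U_k$, put

$$
g_k=\Gamma\big((1-\chi_*)\,D_k\circ\pi_k+\chi_*\,\Theta\circ\pi_k\big).
$$

Finally let

$$
f=\sum_{j=1}^k\chi_j\,(g_j-g_{j-1}),
$$

where the $j$th term is zero outside $U_j$. Only $\Theta$ depends on $\omega$, and one value of $f$ can be computed from at most one value of $\Theta$.

On the open set $\{\Delta>h_1/2\}$ we have $f=0$. On $\{h_{j+1}/2<\Delta<h_j\}$ for $j<k$, and on $U_k$ for $j=k$, we have

$$
f=\chi_jg_j+(1-\chi_j)g_{j-1}. \tag{11}
$$

These open sets cover $\mathcal W$, and so $f$ takes values in $Z$.

By (6) and Step 2, each $g_j$ is locally Lipschitz with an absolute constant. For $g_k$, we also use that $\chi_*$ is $16/h_k$-Lipschitz and $\|\Theta-D_k\|_\infty\le14/n_k$. By (6) and (10), $|g_j-g_{j-1}|$ is at most an absolute multiple of $r_j$ on $U_j$, while $\chi_j$ is $4/h_j$-Lipschitz.

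Thus (11) is locally Lipschitz with an absolute constant $\Lambda$. Measuring the values in $\|\cdot\|$ multiplies these bounds by $t$. Subdividing segments proves (i).

**Step 4: approximate fixed points.** We claim that

$$
|x-f(x)|\ge\min\{\Delta(x),h_k\}\qquad\text{for all }x. \tag{12}
$$

If $\Delta(x)\le h_k/4$ or $\Delta(x)\ge h_1/2$, then $f(x)\in\Gamma(Q)$, and (12) is immediate.

Otherwise $\chi_*(x)=0$. Let $j$ be the largest index with $\Delta(x)<h_j/2$, so that (11) holds at $x$. Choose $w$ with $|x-\Gamma(w)|=\Delta(x)$. Put $w'=D_j\pi_j(x)$ and $w''=D_{j-1}\pi_{j-1}(x)$, with $w''=w$ if $j=1$.

If $\|w\|_\infty<3/n_j$, then (10) gives $g_j(x)=g_{j-1}(x)=0$. So $f(x)=\Gamma(0)$, and (12) holds.

If $w^l\ge3/n_j$ for some $l$, then (10) gives $(w')^l\le w^l-3/n_j$. It also gives $\|w-w'\|_\infty\le9/n_j$ and $\|w-w''\|_\infty\le9/n_{j-1}$. Thus (8) holds. By (6), (7) and (11),

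$$
|x-f(x)|\ge r_j/64-2qr_j-h_j/2\ge h_j .
$$

This proves (12).

Now let $x\in X_f$. Since $\kappa r_k=h_k/16$, (12) gives $\Delta(x)\le h_k/16$. Hence $f(x)=\Gamma(\Theta(\pi_k(x)))$. Applying (10) with $w=\Theta(\pi_k(x))$, we see that $\Theta$ moves $\pi_k(x)$ by at most $3/n_k$. Lemma 3.3(ii) now proves (ii).

An algorithm that finds such an $x$ with $T$ evaluations of $f$ therefore hits the rescaled set $X_\omega$ with $T+1$ evaluations of $\Theta$. Average over $\omega$ and fix the random seed. Lemma 3.3(iii) gives $12(T+1)/b\ge1/2$. Hence $T\ge b/48\ge\sqrt{n_k}/192$, which proves (iii). □

**Theorem 3.3** *Assume (A), and let $M>0$.*

*(i) For $0<\varepsilon\le1$,*

$$
\log N(\varepsilon;\mathcal P(M))\ge cH_{\mathcal J}(\varepsilon,C\varepsilon)-C\log(2/\varepsilon).
$$

*(ii) If $E(M/\Lambda)\ge\log N_0$, then*

$$
\liminf_{\varepsilon\to0}\frac{\log N(\varepsilon;\mathcal L(M))}{\log(1/\varepsilon)}\ge\frac{E(M/\Lambda)}{384}.
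$$

*Proof* (i) Let $F$ be $\varepsilon$-flat, and let $\delta=C_2\varepsilon$, with $C_2$ chosen below. We first extract the sets $A_j$ from $F$.

Let $E_F(r)$ be the logarithm of the largest cardinality of an $r/4$-separated subset of $F$ of diameter at most $r$. By convexity, $E_F$ is nonincreasing. Repeated use of Lemma 2.1 gives

$$
H(F,\delta)\le\sum_{j\ge0}E_F(2^j\delta)\le13\sum_{i\ge0}E_F(2^{13i}\delta).
$$

Only $O(\log(2/\varepsilon))$ terms of the last sum are nonzero. Let $i=0,\dots,k-1$ be the indices whose terms are at least $\log N_0$. If there are none, then $H(F,\delta)\le C\log(2/\varepsilon)$, and the required bound for this $F$ is trivial.

Otherwise, choose $B_i\subset F$ attaining $E_F(2^{13i}\delta)$, and set $A_{k-i}=2^{-i-1}B_i$. Translate $A_1$ by $2^{-k}z$ for some $z\in F$. These sets satisfy the hypotheses of Proposition 3.1, with $r_k=\delta/2$ and some $t$. Moreover $Z\subset F$, and

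$$
\sum_j\log\#A_j\ge\tfrac1{13}H(F,\delta)-C\log(2/\varepsilon). \tag{13}
$$

We now turn the maps $f$ into constraint maps. Take $m,\ell,\xi,e$ from Lemma 3.1 for the set $F$. Put $\mu=M/\Lambda$ and $\bar\tau=\mu\operatorname{diam}\mathcal K$, and define

$$
\mathcal C_f(x)=\{z+\tau e:\ z\in Z,\ \ \mu|z-f(x)|\le\tau\le\bar\tau\}.
$$

This set is compact and convex, and it contains $f(x)$. Adjusting $\tau$ while keeping $z$ fixed shows that

$$
\mathcal H(\mathcal C_f(x),\mathcal C_f(y))\le\mu|f(x)-f(y)|\le M|x-y| .
$$

Since $\mathcal J\ge\ell\ge m$ on $\mathcal C_f(x)$, we have $v_-\le m\le v(x)\le\mathcal J(f(x))\le\min\{m+\varepsilon,v_+\}$. Thus $\mathcal C_f\in\mathcal P(M)$.

Let $x\in\mathcal M(\varepsilon)$. Choose $y=z+\tau e\in\mathcal C_f(x)$, represented as in the definition, with $\|x-y\|\le\varepsilon$. Then

$$
m+\tfrac12\tau\|\xi\|\le\ell(y)\le\mathcal J(x)+\varepsilon\|\xi\|\le m+2\varepsilon+\varepsilon\|\xi\| .
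$$

Hence $\tau\le2\varepsilon(1+1/\gamma)$, and

$$
|x-f(x)|\le\varepsilon+\tau+\tau/\mu\le C_3\varepsilon,
$$

where $C_3$ depends only on $\gamma$ and $M$. With $C_2=2C_3/\kappa$, we obtain $\mathcal M(\varepsilon)\subset X_f$.

A query to $\mathcal C_f$ can be answered from one value of $f$. So Proposition 3.1(iii) and (13) give the asserted bound with $H(F,\delta)$ in place of $H_{\mathcal J}(\varepsilon,\delta)$. Take the supremum over $F$.

(ii) Put $t=M/\Lambda$, and let $A\ni0$ attain $E(t)$. Choose a ball $z_1+\rho\mathbb B$ inside $\{v_-\le\mathcal J\le v_+\}$, and put $r_1=\rho/(2t)$. For small $\varepsilon$, let $k$ be the largest integer with $\kappa r_k\ge\varepsilon$. Then $k=\frac1{12}\log(1/\varepsilon)+O(1)$.

Apply Proposition 3.1 to $A_1=z_1+r_1A$ and $A_j=r_jA$ for $2\le j\le k$. Then $Z\subset z_1+\rho\mathbb B$. The maps $\mathcal C_f(x)=\{f(x)\}$ belong to $\mathcal L(M)$, and $\mathcal M(\varepsilon)\subset X_f$. Consequently

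$$
\log N(\varepsilon;\mathcal L(M))\ge\log\kappa+kE(t)/32,
$$

and the result follows. □

**Remark 3.1** Well-posedness does not remove these lower bounds. Each map $\mathcal C_f$ is Hausdorff continuous, with values in a fixed finite dimensional compact convex set. Hence a solution exists by Kakutani's theorem. Also, every sequence $x_n\in\mathcal M(\varepsilon_n)$ with $\varepsilon_n\to0$ has a subsequence converging in norm to a solution.

By Proposition 3.1(ii), $\mathcal C_f$ is constant on the solution set. The solution is therefore unique in part (ii), and also in part (i) when $\mathcal J$ is strictly convex. In these cases the hard problems are strongly well-posed in the sense of [17].

### 3.4 Consequences

The first consequence removes the logarithmic gap in (1) for entropies of power type.

**Corollary 3.1** *Assume (A), and let $s>0$. Suppose that, for each fixed $\theta>0$, $H_{\mathcal J}(\theta\delta,\delta)\asymp\delta^{-s}$ as $\delta\to0$. Then $\log N(\varepsilon;\mathcal P(M))\asymp\varepsilon^{-s}$ as $\varepsilon\to0$, for every $M>0$.*

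*Proof* The sum in (1) is bounded by a constant multiple of $\sum_j(2^j\varepsilon)^{-s}$, and the logarithmic terms are of lower order. □

The next consequence separates the two classes for every admissible cost, however small $M$ is.

**Corollary 3.2** *Assume (A), and suppose that the kernel of $|\cdot|$ has infinite codimension. For every $M>0$, $N(\varepsilon;\mathcal P(M))$ grows faster than every power of $1/\varepsilon$, while $N(\varepsilon;\mathcal L(M))$ is bounded by a power of $1/\varepsilon$.*

*Proof* Fix a $k$-dimensional subspace $V$ on which $|\cdot|$ is a norm, and a translate of $V$ that meets $\{v_-<\mathcal J<v_+\}$. By Alexandrov's theorem [6], the restriction of $\mathcal J$ to this translate has a second order expansion at some point of the intersection.

Around that point, take a ball of radius $c_k\sqrt\varepsilon$ in $k-1$ directions annihilated by the gradient. It is $\varepsilon$-flat for small $\varepsilon$. A volume estimate gives

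$$
H_{\mathcal J}(\varepsilon,C\varepsilon)\ge\tfrac{k-1}2\log(1/\varepsilon)-C_k .
$$

Since $k$ is arbitrary, Theorem 3.3(i) proves the first claim. The second is Theorem 3.2(ii). □

We now compute both invariants for the energy of the $p$-Laplacian.

**Corollary 3.3** *Let $1<p<\infty$, $\bar p=\max\{p,2\}$, $\Omega=(0,1)^d$ and $\mathcal W=W_0^{1,p}(\Omega)$. Take $\|u\|=\|\nabla u\|_{L^p}$ and $|u|=\|u\|_{L^p}$. Let $\mathcal J(u)=\frac1p\|u\|^p-\langle g,u\rangle$ with $g\in\mathcal W^*$, and fix $\inf\mathcal J<v_-<v_+$. Then, for every $M>0$,*

$$
\log N(\varepsilon;\mathcal P(M))\asymp\varepsilon^{-d(1-1/\bar p)}\qquad(\varepsilon\to0).
$$

*Moreover, there are $M_0,c_0,C_0>0$, depending only on $d$ and $p$, such that for $M\ge M_0$ and all sufficiently small $\varepsilon$,*

$$
\varepsilon^{-c_0M^d}\le N(\varepsilon;\mathcal L(M))\le\varepsilon^{-C_0M^d}.
$$

*Proof* Assumption (A) holds by the Poincaré inequality and the Rellich theorem. By Birman-Solomyak [3], $H(\rho\mathbb B,\delta)\le C(\rho/\delta)^d$. This gives $E(t)\le Ct^d$.

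On bounded sets, the standard uniform convexity inequalities in $L^p$ give

$$
\tfrac12\big(\mathcal J(u)+\mathcal J(u')\big)-\mathcal J\big(\tfrac12(u+u')\big)\ge c\|u-u'\|^{\bar p}.
$$

An $\eta$-flat set thus has $\|\cdot\|$-diameter at most $C\eta^{1/\bar p}$. Hence $H_{\mathcal J}(\eta,\delta)\le C(\eta^{1/\bar p}/\delta)^d$.

For the lower bounds, divide a cube $\Omega'\subset\Omega$ into $\nu^d$ equal cubes. In each of them place a rescaled copy $\varphi_i$ of a fixed smooth bump, with $\|\nabla\varphi_i\|_\infty=1$. For $\sigma\in[-1,1]^{\nu^d}$, put $w_\sigma=\sum_i\sigma_i\varphi_i$.

By the Gilbert–Varshamov bound, there are $2^{c\nu^d}$ sign vectors, any two of which differ in at least a quarter of their entries. The corresponding functions have mutual $L^p$ distances of order $1/\nu$, all within a factor $4$ of one another. Their mutual $\|\cdot\|$-distances are bounded. Taking $\Omega'=\Omega$ and rescaling gives $E(t)\ge ct^d$ for large $t$. With (2), this proves the second assertion.

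For the first assertion, choose $u_0\in C_c^\infty(\Omega)$ with $v_-<\mathcal J(u_0)<v_+$, and a cube $\Omega'$ on which $u_0=0$. If $p<2$, modify $u_0$ slightly so that $\nabla u_0$ is a nonzero constant on $\Omega'$. For small $\lambda>0$ and all $\sigma$,

$$
0\le\|u_0+\lambda w_\sigma\|^p-\|u_0\|^p\le C\lambda^{\bar p}.
$$

This is immediate for $p\ge2$. For $p<2$ it follows from Taylor's formula, since the linear term integrates to zero.

Let $\eta=\theta\delta$ and $\lambda=c\eta^{1/\bar p}$. Choose $\nu\asymp\lambda/\delta$ so that the functions $u_0+\lambda w_\sigma$, for the sign vectors above, are $\delta$-separated. For a fraction at least $c\eta$ of these vectors, the numbers $\langle g,\lambda w_\sigma\rangle$ lie in one interval of length $\eta/2$. The convex hull of the corresponding functions is $\eta$-flat when $\delta$ is small. Thus $H_{\mathcal J}(\theta\delta,\delta)\ge c\delta^{-d(1-1/\bar p)}$, and Corollary 3.1 applies. □

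**Remark 3.2** The exponent in (2) can far exceed the dimension of every subspace on which the two norms are $M$-equivalent. So the lower bound cannot be obtained by placing a standard finite dimensional problem in such a subspace.

Take $\mathcal W=\ell_2^n$ and $|\cdot|=\|\cdot\|_\infty$. For $2\le t\le n^{1/4}$, we have $E(t)\asymp t^2\log n$. The lower estimate uses indicator vectors of sets of size $\lfloor t^2/2\rfloor$. For the upper estimate, translate an admissible set so that it contains $0$, and round towards zero to multiples of $1/8$. This is injective and has at most $(2n+1)^{64t^2}$ values.

The complexity exponent is therefore of order $M^2\log n$ when $M$ exceeds an absolute constant and $M\le n^{1/4}/5$. However, a subspace $V$ on which $\|x\|_2\le M\|x\|_\infty$ has dimension at most $M^2$, because an extreme point of $V\cap[-1,1]^n$ has at least $\dim V$ coordinates equal to $\pm1$.

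## 4 Conclusion

We have examined whether Problem 1.1 can be solved through its frozen problems, and how many are required. The results are as follows.

- Under the existence hypotheses of [17], plain and regularized repeated minimization can fail. Every weak cluster point of Algorithm 3.1 is a solution.
- Under (A), the complexity for Hausdorff–Lipschitz constraints is governed by the entropy of the flat sets of the cost, in the sense of (1). For entropies of power type, including those of the $p$-Dirichlet energies, the order of its logarithm is determined exactly.
- Under (A), a Lipschitz solution map makes the complexity polynomial, with the exponent bounds (2).
- The lower bounds hold for randomized algorithms that see entire constraint sets. The upper bounds are attained by one deterministic algorithm that uses one frozen minimizer per step.

Two limitations remain. For general costs, we have not closed the factor $\log(1/\varepsilon)$ between the two sides of (1). Also, our bounds count frozen problems and do not include the work of finding the weights in (3).
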